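# A Short Proof for Stable Matchings with Ties, Master Preference Lists, and Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kamiyama (AAMAS 2019) studied many-to-many matchings with ties in which both sides have matroid constraints, given by independence oracles, and the hospitals rank the residents by one master list. He showed that in this model the super-stable and strongly stable matching problems are solvable in polynomial time. We give a short proof of both results. A single scan of the edges produces a set $T$, which is the unique fixed point of an explicit operator. The only possible super-stable matching is $T$ itself. If strongly stable matchings exist, then they are exactly the maximum-weight matchings contained in $T$, for weights read off from the preference lists. The proof uses only elementary properties of matroid closure, and the algorithm for strong stability makes one call to weighted matroid intersection.

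## KEYWORDS

Stable matching; Master list; Matroid closure; Fixed point

## 1 INTRODUCTION

In the matching market of Gale and Shapley [6], preferences are strict and a stable matching always exists. Once ties are allowed, one must decide whether an indifferent agent may take part in a blocking pair. Super-stability excludes every unmatched pair whose two members weakly prefer each other to their current partners. Strong stability excludes such a pair only when at least one of the two preferences is strict. Both kinds of matching can fail to exist. Polynomial-time existence tests were given by Irving [7] for the one-to-one setting, and later for many-to-one and many-to-many settings (see, e.g., [3, 8, 9]).

A master list is a ranking of the residents shared by all hospitals. Irving, Manlove, and Scott [10] studied master lists in the one-to-one setting, and O'Malley [16] studied them in the many-to-one setting. Kamiyama added matroid constraints, first for the hospitals [11] and then for both sides [12]. The main theorem of [12] (Theorems 4.6 and 5.8 there) states that both existence problems are solvable in polynomial time in the latter model. Its proof takes twelve lemmas and five claims, and relies on minimal counterexamples, simultaneous circuit elimination, and chains of matroid minors. Kamiyama later removed the master list assumption [13–15]. Those results are more general, but their algorithms and proofs are more involved. They again use circuit elimination and, for strong stability, add exchange graphs and minimal minimizers of submodular functions.

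This paper gives a short proof of the theorem of [12] in the same model. To every edge set $X$, feasible or not, we associate the set $\mathsf{A}(X)$ of edges that are spanned on neither side by strictly better edges of $X$. Because of the master list, the equation $\mathsf{A}(X)=X$ is a recursion, so it has exactly one solution $T$. A super-stable matching solves this equation, and hence equals $T$. The key observation is that for a strongly stable matching $M$, the set $\mathsf{A}(M)$ solves the same equation. This replaces the "bad edge" analysis of [12], and a counting argument finishes the proof. With $\mathsf{EO}$ denoting the time of an oracle call, and under the conventions of [12], the algorithms run in $O(|E|\,\mathsf{EO})$ and $O(|E|^3\,\mathsf{EO})$ time, where $E$ is the edge set. The bounds stated in [12] are $O(n|E|\,\mathsf{EO})$ and $O(|E|^{3.5}\,\mathsf{EO})$, where $n$ is the number of indifference classes of the master list.

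Several ingredients come from earlier work. Filtering the edges in master list order and then applying matroid intersection is the plan of [11, 12], and $T$ corresponds to the union of the sets $T_r$ in [12]. Describing stability by domination in two matroids goes back to Fleiner [5], and the equation $\mathsf{A}(M)=M$ for a matching $M$ is essentially the definition of super-stability in [13]. The uniqueness argument is the classical one for kernels of acyclic digraphs [18]. The counting argument is the usual analysis of the matroid greedy algorithm by level sets (cf. [4]). Our contribution is to apply the fixed-point equation to dependent sets, so that it also determines the strongly stable matchings.

## 2 PRELIMINARIES

We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. A *matroid* consists of a finite ground set and a non-empty family of subsets, called *independent*, with the following properties.

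- **(I1)** Subsets of independent sets are independent.
- **(I2)** If $I,J$ are independent and $|I|<|J|$, then $I+u$ is independent for some $u\in J\setminus I$.

The model is that of [12]. Let $G$ be a finite simple bipartite graph with a set $R$ of *residents*, a set $H$ of *hospitals*, and an edge set $E\subseteq R\times H$. For $X\subseteq E$ and $r\in R$, let $X(r)$ be the set of edges of $X$ at $r$. Each resident $r$ has a matroid $\mathbf{P}_r=(E(r),\mathcal{F}_r)$ and a complete transitive relation $\succsim_r$ on $E(r)$. The hospitals share a matroid $\mathbf{Q}=(E,\mathcal{G})$ and a complete transitive relation $\succsim_H$ on $R$, the *master list*. The strict parts of these relations are $\succ_r$ and $\succ_H$. (In [12], single edges are also assumed to be independent. We do not need this.)

A *matching* is a set $M\in\mathcal{G}$ with $M(r)\in\mathcal{F}_r$ for all $r\in R$. Let $M$ be a matching, and let $e=(r,h)\in E\setminus M$.

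- The resident $r$ *weakly prefers* $e$ if $M(r)+e\in\mathcal{F}_r$, or if $M(r)+e-f\in\mathcal{F}_r$ for some $f\in M(r)$ with $e\succsim_r f$.
- The side $H$ *weakly prefers* $e$ if $M+e\in\mathcal{G}$, or if $M+e-f\in\mathcal{G}$ for some $f=(s,p)\in M$ with $r\succsim_H s$.

Replacing $\succsim$ by $\succ$ defines *strongly prefers*. The matching $M$ is *super-stable* if no edge $(r,h)\in E\setminus M$ is weakly preferred by both $r$ and $H$. It is *strongly stable* if no edge $(r,h)\in E\setminus M$ is weakly preferred by both and strongly preferred by at least one. The *super-stable* (resp., *strongly stable*) *matching problem* asks for such a matching, or for the answer **null** if there is none.

The matroids are given by independence oracles, and one call takes time $\mathsf{EO}$, which is polynomial in the size of $G$. As in [12], running times are stated under the conventions $\mathsf{EO}=\Omega(|E|)$ and $|R|,|H|\le|E|$.

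### 2.1 Notation

Let $\mathbf{M}_1$ be the direct sum of the matroids $\mathbf{P}_r$, that is, the matroid on $E$ in which $X$ is independent when $X(r)\in\mathcal{F}_r$ for all $r$. Let $\mathbf{M}_2:=\mathbf{Q}$. The matchings are the common independent sets of $\mathbf{M}_1$ and $\mathbf{M}_2$.

We encode the preferences by positive integers. For $e=(r,h)\in E$, put

$$w_2(e):=|\{s\in R\mid r\succsim_H s\}|,\qquad w_1(e):=|E|\cdot w_2(e)+|\{f\in E(r)\mid e\succsim_r f\}|.$$

For edges $e=(r,h)$ and $f=(s,p)$, we have $w_2(e)\ge w_2(f)$ if and only if $r\succsim_H s$. When $r=s$, we have $w_1(e)\ge w_1(f)$ if and only if $e\succsim_r f$.

Number the edges $e_1,\dots,e_m$ in non-increasing order of $w_1$. Since $w_2(e)>w_2(f)$ implies $w_1(e)>w_1(f)$,

$$\text{both } w_1 \text{ and } w_2 \text{ are non-increasing along } e_1,\dots,e_m. \tag{1}$$

For $X\subseteq E$, $i\in\{1,2\}$, and a positive integer $k$, put

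$$X_i^{\ge k}:=\{f\in X\mid w_i(f)\ge k\},\qquad X_i^{>k}:=\{f\in X\mid w_i(f)>k\}.$$

### 2.2 Example

Suppose that there is one resident $r$, who is indifferent among all edges, and that $\mathbf{P}_r$ and $\mathbf{Q}$ are arbitrary matroids on $E$ in which single edges are independent. Then both sides weakly prefer every edge outside a matching, and a side strongly prefers it exactly when it can be added on that side. Hence the strongly stable matchings are the common bases (maximal independent sets) of $\mathbf{P}_r$ and $\mathbf{Q}$. Every algorithm for strong stability must therefore be able to solve a matroid intersection problem.

## 3 MATROIDS

In a matroid, the *rank* $\rho(X)$ is the common size of the maximal independent subsets of $X$. The *closure* of $X$ is $\mathrm{cl}(X):=\{e\mid\rho(X+e)=\rho(X)\}$, and it contains $X$. If $J$ is independent and $e\notin J$, then $e\notin\mathrm{cl}(J)$ means that $J+e$ is independent. We use the following textbook facts (see, e.g., [17, Section 1.4]). If $X\subseteq Y$, then $\mathrm{cl}(X)\subseteq\mathrm{cl}(Y)$ and

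$$Y\subseteq\mathrm{cl}(X)\iff\mathrm{cl}(X)=\mathrm{cl}(Y)\iff\rho(X)=\rho(Y). \tag{2}$$

**Lemma 3.1.** *Let $I$ be an independent set of a matroid, let $J\subseteq I$, and let $e\notin I$. Then $e\notin\mathrm{cl}(J)$ if and only if $I+e$ is independent or $I+e-f$ is independent for some $f\in I\setminus J$.*

*Proof.* Each of these sets contains $J+e$, so (I1) gives the "if" part. Conversely, if $J+e$ is independent, then (I2) extends it to an independent subset of $I+e$ of size at least $|I|$. This subset is $I+e$, or $I+e-f$ with $f\in I\setminus J$. ∎

Write $\rho_i$ and $\mathrm{cl}_i$ for the rank and closure in $\mathbf{M}_i$. For an arbitrary set $X\subseteq E$, define

$$\mathsf{A}(X):=\bigl\{e\in E \bigm| e\notin\mathrm{cl}_i\bigl(X_i^{>w_i(e)}\bigr)\text{ for both } i=1,2\bigr\},$$

$$\mathsf{S}(X):=\bigl\{e\in E \bigm| e\in\mathrm{cl}_i\bigl(X_i^{\ge w_i(e)}\bigr)\text{ for both } i=1,2\bigr\}.$$

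The next lemma restates the definitions of stability in these terms.

**Lemma 3.2.** *Every matching $M$ satisfies $M\subseteq\mathsf{A}(M)$. It is super-stable if and only if $\mathsf{A}(M)=M$, and strongly stable if and only if $\mathsf{A}(M)\subseteq\mathsf{S}(M)$.*

*Proof.* We have $M\subseteq\mathsf{A}(M)$ because $M$ is independent in both matroids, and $M\subseteq\mathsf{S}(M)$ because every set is contained in its closure.

Let $e=(r,h)\in E\setminus M$. Apply Lemma 3.1 to $\mathbf{M}_i$ with $I=M$ and $J=M_i^{>w_i(e)}$, so that $I\setminus J=\{f\in M\mid w_i(e)\ge w_i(f)\}$. For $i=2$, the exchange condition of the lemma says that $H$ weakly prefers $e$. For $i=1$, it says that $r$ weakly prefers $e$, because when $M(r)+e\notin\mathcal{F}_r$, only the removal of an edge of $M(r)$ can make $M+e$ independent. Taking $J=M_i^{\ge w_i(e)}$ gives strong preference in the same way.

Thus $e\in\mathsf{A}(M)$ exactly when both $r$ and $H$ weakly prefer $e$, and $e\notin\mathsf{S}(M)$ exactly when at least one of them strongly prefers $e$. Both equivalences follow. ∎

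## 4 SUPER-STABLE MATCHINGS

The algorithm for super-stability scans the edges once. It does not require $T$ to stay independent during the scan.

> **Algorithm 1**
>
> 1. Set $T:=\emptyset$.
> 2. For $j=1,\dots,m$, add $e_j$ to $T$ if $e_j\in\mathsf{A}(T)$.
> 3. If $T$ is a matching, output $T$. Otherwise, output **null**.

To implement it, maintain a set $B_i$ for each $i\in\{1,2\}$, initially empty. When an edge enters $T$, add it also to $B_i$ if this keeps $B_i$ independent in $\mathbf{M}_i$. By (1), each set $T_i^{>k}$ is an initial segment of $T$. Hence $B_i\cap T_i^{>k}$ is a maximal independent subset of $T_i^{>k}$, and by (2) it has the same closure. So two independence tests decide whether $e_j\in\mathsf{A}(T)$, and two more update $B_1$ and $B_2$. Each test adds one edge to an independent set, so it needs one call to a given oracle. Line 3 checks whether $B_1=B_2=T$. The weights can be computed in $O(|E|^2)$ time, so the total time is $O(|E|\,\mathsf{EO})$.

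From now on, $T$ denotes the set obtained at the end of Line 2.

**Lemma 4.1.** *The set $T$ is the unique subset $X$ of $E$ with $\mathsf{A}(X)=X$.*

*Proof.* By (1), every edge $f$ with $w_1(f)>w_1(e_j)$ or $w_2(f)>w_2(e_j)$ precedes $e_j$. So whether $e_j\in\mathsf{A}(X)$ depends only on $X\cap\{e_1,\dots,e_{j-1}\}$. The equation $\mathsf{A}(X)=X$ is therefore equivalent to

$$e_j\in X\iff e_j\in\mathsf{A}(X\cap\{e_1,\dots,e_{j-1}\})\qquad(j=1,\dots,m).$$

This recursion has exactly one solution, and Line 2 computes it. ∎

**Theorem 4.2.** *In the master list model of Section 2, Algorithm 1 solves the super-stable matching problem in $O(|E|\,\mathsf{EO})$ time.*

*Proof.* By Lemmas 3.2 and 4.1, a matching is super-stable if and only if it equals $T$. ∎

## 5 STRONGLY STABLE MATCHINGS

The algorithm for strong stability uses the same set $T$. Put $w(M):=\sum_{e\in M}(w_1(e)+w_2(e))$.

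> **Algorithm 2**
>
> 1. Compute $T$ by Lines 1 and 2 of Algorithm 1.
> 2. Among the matchings contained in $T$, find a matching $M$ maximizing $w(M)$.
> 3. If $T\subseteq\mathsf{S}(M)$, output $M$. Otherwise, output **null**.

Line 2 is a weighted matroid intersection problem on the ground set $T$. Brezovec, Cornuéjols, and Glover [2] find a maximum-weight common independent set of two matroids on $N$ elements in $O(Nd(d+c+\log N))$ time. Here $d\le N$ is the smaller of the two ranks, and $c$ is the time needed, for a common independent set $I$ and either matroid, to find the circuit (minimal dependent set) in $I+e$ or report that there is none. When this circuit exists, it consists of the elements $f\in I+e$ for which $I+e-f$ is independent. In $\mathbf{M}_1$, only the oracle of the resident incident to $e$ is involved. Hence $c=O(|E|\,\mathsf{EO})$. Line 3 needs at most two oracle calls per edge, because $M$ is independent in both matroids. The total time is $O(|E|^3\,\mathsf{EO})$.

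We now prove correctness.

**Lemma 5.1.** *Let $X\subseteq Y\subseteq E$. Then $Y\subseteq\mathsf{S}(X)$ if and only if $\mathrm{cl}_i(X_i^{\ge k})=\mathrm{cl}_i(Y_i^{\ge k})$ for all $i\in\{1,2\}$ and $k\ge1$. In this case, $\mathsf{A}(X)=\mathsf{A}(Y)$.*

*Proof.* If $Y\subseteq\mathsf{S}(X)$, then every $e\in Y_i^{\ge k}$ lies in $\mathrm{cl}_i(X_i^{\ge w_i(e)})\subseteq\mathrm{cl}_i(X_i^{\ge k})$, so the closures are equal by (2). Conversely, if the closures are equal and $e\in Y$, then taking $k=w_i(e)$ for each $i$ shows that $e\in\mathsf{S}(X)$. Finally, since $X_i^{>k}=X_i^{\ge k+1}$, the set $\mathsf{A}(X)$ depends on $X$ only through these closures. ∎

**Lemma 5.2.** *A matching $M$ is strongly stable if and only if $M\subseteq T\subseteq\mathsf{S}(M)$.*

*Proof.* Let $M$ be strongly stable. Lemma 3.2 gives $M\subseteq\mathsf{A}(M)\subseteq\mathsf{S}(M)$. Lemma 5.1 with $X=M$ and $Y=\mathsf{A}(M)$ then gives

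$$\mathsf{A}(\mathsf{A}(M))=\mathsf{A}(M).$$

By Lemma 4.1, $\mathsf{A}(M)=T$, and so $M\subseteq T\subseteq\mathsf{S}(M)$.

Conversely, let $M\subseteq T\subseteq\mathsf{S}(M)$. Lemmas 5.1 and 4.1 give $\mathsf{A}(M)=\mathsf{A}(T)=T\subseteq\mathsf{S}(M)$. Thus $M$ is strongly stable by Lemma 3.2. ∎

**Theorem 5.3.** *In the master list model of Section 2, Algorithm 2 solves the strongly stable matching problem in $O(|E|^3\,\mathsf{EO})$ time. If strongly stable matchings exist, then they are exactly the matchings that maximize $w$ among the matchings contained in $T$.*

*Proof.* Let $M\subseteq T$ be any matching. An edge $e\in M$ belongs to $M_i^{\ge k}$ for exactly $w_i(e)$ positive integers $k$, and each $M_i^{\ge k}$ is independent in $\mathbf{M}_i$. Hence

$$w(M)=\sum_{i=1}^{2}\sum_{k\ge1}\rho_i\bigl(M_i^{\ge k}\bigr)\le\sum_{i=1}^{2}\sum_{k\ge1}\rho_i\bigl(T_i^{\ge k}\bigr).$$

The inequality holds term by term, and the right-hand side does not depend on $M$. By (2) and Lemma 5.1, equality holds if and only if $T\subseteq\mathsf{S}(M)$. By Lemma 5.2, the strongly stable matchings are therefore exactly the matchings contained in $T$ that attain this bound.

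If some matching in $T$ attains the bound, then those that do are exactly the maximizers of $w$, and Algorithm 2 outputs one of them. Otherwise no strongly stable matching exists, and Algorithm 2 outputs **null**. ∎

*Remark.* Unweighted matroid intersection, which [12] uses, would also suffice. By Lemmas 5.1 and 5.2, a set $M\subseteq T$ is a strongly stable matching exactly when $M_i^{\ge k}$ is a base of the restriction $\mathbf{M}_i|T_i^{\ge k}$ for all $i$ and $k$. In any matroid, if $B$ is a base of the restriction to $X$ and $I$ is disjoint from $X$, then $B\cup I$ is a base if and only if $I$ is a base of the contraction by $X$ [17, Proposition 3.1.7]. Downward induction on $k$ thus identifies the strongly stable matchings with the common bases of the two matroids $\bigoplus_k(\mathbf{M}_i|T_i^{\ge k})/T_i^{>k}$, $i=1,2$. Minors of this kind appear in [12]. The weights spare us their construction.

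## 6 CONCLUSION

With a master list and matroid constraints on both sides, one fixed point $T$ determines all super-stable and all strongly stable matchings, and this yields the two polynomial-time results of [12]. The role of the master list is to provide the ordering (1), which is close in spirit to the globally ranked pairs of [1]. Without such an ordering there can be many fixed points, since under strict preferences every stable matching is one. Our argument therefore does not cover the general results of [13–15]. A natural question is whether the fixed points of $\mathsf{A}$ lead to a similarly short proof of those results.
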